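# The Optimal Completed Task Proportion for Online Matching with Quotas in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Online matching is often used to deliver guaranteed quotas, and its performance is then measured by the proportion of quotas, or *tasks*, that are completed. Regret bounds do not control this proportion, since every task may be missed narrowly. In this paper, we ask what proportion can be completed under arbitrary user arrivals when a proportion $\beta$ can be completed offline. Let $g$ bound the ratio of a quota to the smallest nonzero contribution of a user. For $\beta=1$, we show that the answer is $2^{-\sqrt{2\log_2 g}}$ up to factors polylogarithmic in $g$, whereas deterministic algorithms cannot guarantee more than $1/(g+1)$. For every fixed $\beta<1$, the answer is $\Theta(g^{-1/n})$ with $n=\lceil\log_2\frac1{1-\beta}\rceil$, so the exponent jumps at $\beta=\frac12,\frac34,\frac78,\dots$. These rates are attained by the Multi-Scale Retirement Algorithm (MSRA), which retires tasks that compete too often and serves a random sample of the rest. It allows the conversion rates to depend on both the user and the task. The matching hard instances use only 0/1 rates and at most two tasks per user.

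## Introduction

Retail and advertising platforms often promise each of $K$ commodities a certain number of purchases. Each promise is called a task. In round $t$, a user arrives with a conversion rate for every task, and the learner irrevocably assigns the user to at most one task. A task is completed if the rates of its users add up to at least its quota.

Zhou et al. (2021) take this problem as the first application of their Primal-Dual Online Algorithm (PDOA) for dynamic environments. Their theory concerns dynamic regret, but the measurement that separates the methods in this application is the *Completed Task Proportion*. To our knowledge, the following question about it has not been studied:

*If all tasks, or most of them, can be completed in hindsight, what proportion can be completed online?*

For unit quotas and 0/1 rates this is online bipartite matching, where a constant proportion is achievable. Large budgets usually make online matching easier. Here they make it harder, although much less so than the standard algorithms suggest.

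Let $g$ bound the ratio of each quota to the smallest nonzero rate of its task. All logarithms are to base 2. Our contributions are as follows:

- If all tasks can be completed offline, the optimal online proportion is $2^{-\sqrt{2\log g}\pm O(\log\log g)}$. It tends to zero more slowly than every power of $1/g$. In contrast, the worst case is at most $1/(g+1)$ for every deterministic algorithm, including PDOA, and $O(g^{-1/2})$ for Ranking.
- If a fixed proportion $\beta<1$ can be completed offline, the optimal online proportion is $\Theta(g^{-1/n})$, where $n=\lceil\log\frac1{1-\beta}\rceil$.
- The same rates hold for arbitrarily small conversion rates, provided that the offline solution exceeds the quotas by a factor $1+1/g$.
- The guarantees of MSRA do not depend on the number of tasks, the number of users, or the number of tasks in which a user is interested.

## Related Works

**Online Matching** Ranking attains the competitive ratio $1-1/e$ for unit capacities (Karp, Vazirani, and Vazirani 1990). Deterministic algorithms approach this ratio for large capacities (Kalyanasundaram and Pruhs 2000; Mehta et al. 2007). These results give partial credit to partly filled capacities. Work on covering and fairness constraints controls the smallest fill level or the size of the violations (Balseiro, Lu, and Mirrokni 2020; Chiefari et al. 2026), rather than the number of satisfied constraints.

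With small rates and i.i.d. or randomly ordered users, all quotas can be nearly met at once (Devanur et al. 2019; Hajiaghayi et al. 2022). Under adversarial arrivals, the competitive ratio for the smallest fill level is at most $1/K$ (Hajiaghayi et al. 2022).

**Online Set Packing** The closest model is online set packing (Emek et al. 2012), where a task needs *every* user interested in it. With at most $g$ users per task and $\sigma$ tasks per user, random priorities are $g\sqrt\sigma$-competitive, which is nearly optimal. Mansour, Patt-Shamir, and Rawitz (2012) allow a task to lose a prescribed fraction of its users. Our rate $1/g$ for $\beta\le1/2$ is in line with these results. In our problem, however, the loss that a task can tolerate is unknown and varies across tasks. This makes the case $\beta=1$ nontrivial, whereas in set packing it involves no conflicts at all.

Several of our ingredients have precedents. Charging both parties to a conflict is the vertex cover technique of Bar-Yehuda and Even (1981). Running one expert per scale follows Zhang, Lu, and Zhou (2018) and Zhou et al. (2021). Our hard instances combine shared and private users, as in Hajiaghayi et al. (2022). They also merge bipartite graphs at random, in the spirit of lower bounds for online coloring (Vishwanathan 1992) and of randomly twisted hypercubes (Dudek et al. 2018).

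## Preliminaries

There are $K$ tasks and $T$ users. We rescale the rates of each task so that all quotas equal an integer $g\ge5$. User $t$ reveals rates $v_{ti}\ge0$, and is *interested* in task $i$ if $v_{ti}>0$. A user interested in exactly one task is *private*.

For a set $A$ of users, write $v_i(A)=\sum_{t\in A}v_{ti}$. Task $i$ is completed if its assigned set $A$ satisfies $v_i(A)\ge g$. The user sequence is arbitrary, but is fixed before the learner draws its random bits.

For an integer $n\ge1$, define

$$
\gamma_n=g^{1/n}\,2^{-(n-1)/2},\qquad \theta_n=\frac1{2^{n-1}\gamma_n}=g^{-1/n}\,2^{-(n-1)/2}. \tag{1}
$$

## The Proposed Algorithm

### Assumptions

An offline assignment consists of disjoint sets of users $O_1,\dots,O_K$. We say that it *secures* task $i$ if

$$
v_i(O_i\setminus A)\ge g\quad\text{for every }A\subseteq O_i\text{ with }v_i(A)<1. \tag{2}
$$

This covers two situations:

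- **Bounded rates.** Every nonzero rate is at least $1$, that is, at least a $1/g$ fraction of the quota. Then securing is the same as completing. An example is $b$-matching with quotas at most $g$.
- **Offline margin.** The rates are arbitrary and $v_i(O_i)\ge g+1$.

For $\beta\in(0,1]$, an instance is *$\beta$-feasible* if some offline assignment secures at least $\beta K$ tasks. We study

$$
\rho(\beta,g)=\sup_{\text{online algorithms}}\ \inf_{\beta\text{-feasible instances}}\ \frac{\mathbb E[\text{number of completed tasks}]}{K},
$$

where the infimum ranges over all $K$ and $T$.

### Motivations

We first determine what is possible without randomization.

**Proposition 1.** *On $1$-feasible instances with 0/1 rates, the best worst-case proportion of a deterministic algorithm is exactly $1/(g+1)$.*

*Proof.* Assign each user to an incomplete task in which it is interested, whenever one exists. Suppose that $c$ tasks end up complete and $u$ do not. Every user interested in one of the latter is assigned, and there are at least $gu$ such users. Hence $gu\le(g-1)u+gc$, which gives $u\le gc$.

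Conversely, take $K=g+1$. Send users interested in all tasks until some task $j$ has received $g$ of them, counting a discarded user as received by task 1. Suppose that task $i\ne j$ has received $a_i$ users. Now send $g-1-a_i$ private users to each $i\ne j$, and $g$ private users to $j$. Only $j$ can be completed online. There were $\sum_{i\ne j}(a_i+1)$ shared users, so all tasks can be completed offline. $\square$

Ranking serves the interested incomplete task that comes first in a random order, and it also loses a power of $g$. Take $h=\lceil\sqrt g\rceil$ hub tasks, each with $g$ private users who arrive last. Add $g-1$ other tasks, each with $g-1$ private users and one user shared with all hubs. This instance is $1$-feasible. A non-hub task is completed only if it outranks all hubs, so the expected proportion is $O(g^{-1/2})$.

This example suggests retiring tasks that compete too often. The following informal calculation explains our parameters.

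Suppose that $\beta=1$, that the rates are 0/1, and that each user is interested in at most two tasks. Let $d_i$ count the users outside $O_i$ who are interested in $i$. Then task $i$ can afford to lose $d_i$ users. Retire a task once it has had $X$ conflicts with unretired tasks. At most $2\sum_i\min\{1,d_i/X\}$ tasks retire, which is roughly twice the number with $d_i\ge X$.

Now serve only a random fraction $p$ of the tasks. An unretired task in the sample loses about $pX$ users, so it is completed if $d_i\gtrsim pX$. This plan fails only when about half of these tasks also have $d_i\ge X$, and then we can try again at a larger scale. After $\ell$ failures, a fraction $2^{-\ell}$ of the tasks remains, so a target proportion $\theta$ requires $p\approx2^\ell\theta$. The scale reaches $g$ in $n$ steps when $\prod_{\ell<n}(2^\ell\theta)^{-1}=g$, that is, when $\theta=\theta_n$.

When users are interested in many tasks, the surplus available to a task depends on which competitors have retired. MSRA makes the scales comparable by deriving all bidding probabilities from one common ranking.

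### Multi-Scale Retirement Algorithm

MSRA takes an integer $n\ge1$ with $\gamma_n\ge5$ and a number $\delta\in(0,1]$. Set $M=14n^2/\delta$ and $X_0=1$. For $\ell=1,\dots,n$, set

$$
b_\ell=2^{n-\ell}\gamma_n,\quad X_\ell=b_\ell X_{\ell-1},\quad w_\ell=2^{n-\ell}\lceil768M^2\gamma_n\rceil,\quad p_\ell=\frac1{2n^2w_\ell}. \tag{3}
$$

Note that $X_n=g$. The *truncated rate* at level $\ell$ is $a^\ell_{ti}=\min\{1,v_{ti}/X_\ell\}$.

**Expert-Algorithm** Expert $\ell$ keeps a counter $z_i^\ell$ for each task, and *retires* the task when its counter reaches $M$. Charges are capped at the second largest truncated rate, so uncontested users cost nothing.

> **Algorithm 1** MSRA: Expert-Algorithm at level $\ell$
>
> Set $z_i^\ell=0$ for all $i$. For each user $t$:
>
> 1. Form the list $L_t^\ell$ of tasks with $v_{ti}>0$ and $z_i^\ell<M$. Sort it by decreasing $v_{ti}$, breaking ties by index.
> 2. Submit the list, and receive the shares $s^\ell_{ti}$ defined in (4).
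> 3. Let $h_t^\ell$ be the truncated rate of the second entry, or $0$ if there is none.
> 4. For each $i\in L_t^\ell$, add the charge $c^\ell_{ti}=s^\ell_{ti}\min\{a^\ell_{ti},h_t^\ell\}$ to $z_i^\ell$. All other tasks have $c^\ell_{ti}=0$.

**Meta-Algorithm** Let $\pi_{ti}$ be the smallest position of task $i$ in any of the lists $L_t^1,\dots,L_t^n$, with $\pi_{ti}=\infty$ if it appears in none. For every task and level, define the *share*

$$
s^\ell_{ti}=\begin{cases}\min\{1,\ w_\ell/\pi_{ti}\},&\pi_{ti}\le w_1,\\0,&\text{otherwise.}\end{cases} \tag{4}
$$

> **Algorithm 2** MSRA: Meta-Algorithm
>
> Draw a level $\ell$ uniformly from $\{1,\dots,n\}$. Put each task in a sample $\mathcal S$ independently with probability $p_\ell$. For each user $t$:
>
> 1. Collect all $n$ lists, compute (4), and send the shares to the experts.
> 2. Each $i\in\mathcal S\cap L_t^\ell$ *bids* independently with probability $s^\ell_{ti}$.
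> 3. The first bidder in $L_t^\ell$ *wins* the user. If there is no bidder, assign the user arbitrarily.

The lists, shares and counters depend only on the input, and not on the random choices. Each round takes $O(K\log K+nK)$ operations, and $T$ need not be known.

**Theorem 1.** *Suppose that $\gamma_n\ge5$ and $0<\delta\le1-2^{n-1}(1-\beta)$. On every $\beta$-feasible instance, the expected proportion of tasks completed by MSRA is at least*

$$
10^{-8}\,\delta^3\,n^{-7}\,\theta_n .
$$

The proof is given in the appendix.

**Remark 1** Knowledge of $\beta$ is not essential. Draw positive integers $(n,j)$ with probability $1/(n(n+1)j(j+1))$, and run MSRA with $\delta=2^{1-j}$ if $\gamma_n\ge5$. In Corollary 1 below, this costs a constant factor for each fixed $\beta<1$, and a factor $O(\log g)$ for $\beta=1$.

## Hard Instances

### Settings

We begin with a deletion game. Perfect matchings on $N$ vertices are revealed one at a time. After each matching, a player irrevocably deletes vertices so that every edge revealed so far has a deleted endpoint.

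**Lemma 1.** *Let $R\ge1$ be an integer and let $N$ be a multiple of $R2^R$. There is a random sequence of $R$ perfect matchings, whose union is always bipartite, against which every player keeps at most $4N/R$ vertices in expectation.*

*Proof.* We maintain a partition into blocks, starting from singletons. Before step $j$ there are $J=N/2^{j-1}\ge R$ blocks of equal size, and $J$ is even. For $j\ge2$, each block is properly 2-colored with equal color classes.

In step $j$, pair the blocks uniformly at random. Join each pair by a uniformly random bijection among those that map color classes onto color classes, allowing either correspondence of the classes. For $j=1$, use the only bijection. Then merge each pair. After swapping the colors of one block if necessary, the merged block is properly colored with equal classes. Each vertex is matched to a uniformly random vertex of the partner block.

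Let $\sigma_1,\dots,\sigma_J$ be the surviving fractions of the blocks before the step, and let $\sigma$ be their mean. The conditional expected number of new edges between two survivors is

$$
\frac N2\cdot\frac{\sum_{a\ne b}\sigma_a\sigma_b}{J(J-1)}\ \ge\ \frac N2\Big(\sigma^2-\frac\sigma J\Big).
$$

These edges are disjoint, and each forces a deletion. Let $x_j$ be the expected surviving fraction after step $j$. By Jensen's inequality,

$$
x_j\le x_{j-1}-\tfrac12\big(x_{j-1}^2-x_{j-1}/R\big).
$$

If $x_R\le2/R$, we are done. Otherwise every $x_j$ exceeds $2/R$, so $x_j\le x_{j-1}-x_{j-1}^2/4$. This gives $1/x_j\ge1/x_{j-1}+1/4$, and hence $x_R\le4/R$. $\square$

**Instances** Fix $n$ with $\gamma_n\ge5$, and let $r=\lfloor\gamma_n/5\rfloor\ge\gamma_n/10$. Set $D_0=1$ and

$$
R_\ell=r2^{n-\ell},\qquad q_\ell=2D_{\ell-1}+1,\qquad D_\ell=D_{\ell-1}+R_\ell q_\ell .
$$

Since $2D_\ell+1=(2D_{\ell-1}+1)(2R_\ell+1)$, we have

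$$
D_n\le\tfrac32(3r)^n2^{n(n-1)/2}\le\gamma_n^n\,2^{n(n-1)/2}=g. \tag{5}
$$

Take $K=R_12^{R_1+n}$, and let $V_1$ be the set of all tasks. All rates are 0/1. For $\ell=1,\dots,n$, phase $\ell$ proceeds as follows.

1. Draw $R_\ell$ matchings on $V_\ell$ from Lemma 1 and present them in order. Each edge is presented as $q_\ell$ users interested in exactly its two endpoints.
2. Let $I_\ell$ and $V_{\ell+1}$ be the two sides of a bipartition of their union. The sides have equal size.
3. Send $g+1-R_\ell q_\ell$ private users to each task in $I_\ell$.

The size $|V_\ell|=K/2^{\ell-1}$ is a multiple of $R_\ell2^{R_\ell}$, as required. The number of private users is positive by (5).

Offline, give every user of phase $\ell$ to its task in $I_\ell$. Each task in $I_1\cup\dots\cup I_n$ then receives $g+1$ users, so it satisfies both the bounded-rates condition and the margin condition.

### Results

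**Theorem 2.** *Let $n$ be the largest integer with $2^{n-1}(1-\beta)<1$ and $\gamma_n\ge5$. Let $\delta=1-2^{n-1}(1-\beta)$. Then*

$$
10^{-8}\,\delta^3n^{-7}\,\theta_n\ \le\ \rho(\beta,g)\ \le\ 65\,n\,\theta_n .
$$

*The upper bound holds even if $T$ is known, the rates are 0/1, each user is interested in at most two tasks, and the learner may split users fractionally.*

*Proof.* The lower bound is Theorem 1. For the upper bound, we use the distribution above. It does not depend on the learner, and its number of users is fixed. It therefore suffices to consider a deterministic learner.

The total number of users interested in a task $i\in I_\ell$ is

$$
g+1+\sum_{k<\ell}R_kq_k=g+D_{\ell-1}.
$$

Hence $i$ fails if it loses more than $D_{\ell-1}$ of them.

During phase $\ell$, declare a task deleted when it receives at most half of the users of one of its edges. Every edge has a deleted endpoint, so this defines a player for Lemma 1. A deleted task has lost at least $q_\ell/2>D_{\ell-1}$ users. Thus every completed task of $I_\ell$ survives the game. The expected number of completed tasks in $I_1\cup\dots\cup I_n$ is therefore at most

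$$
\sum_{\ell=1}^n\frac{4|V_\ell|}{R_\ell}=\frac{4nK}{r2^{n-1}}\le40\,n\theta_nK .
$$

It remains to handle the $2^{-n}K$ tasks of $V_{n+1}$. If $2^n(1-\beta)\ge1$, the instance is already $\beta$-feasible. None of these tasks can be completed, because each has only $D_n-1<g$ interested users.

Otherwise, the maximality of $n$ gives $\gamma_{n+1}<5$. By (1),

$$
\gamma_n=2\gamma_{n+1}^{1+1/n}<50. \tag{6}
$$

Send $g+1$ private users to each task of $V_{n+1}$, which makes the instance $1$-feasible. This adds at most $2^{-n}=\gamma_n\theta_n/2\le25\theta_n$ to the completed proportion. $\square$

**Corollary 1.** *As $g\to\infty$:*

*(a) For every fixed $\beta\in(0,1)$, we have $\rho(\beta,g)=\Theta(g^{-1/n})$ with $n=\lceil\log\frac1{1-\beta}\rceil$.*

*(b) For absolute constants $c,C>0$,*

$$
c\,(\log g)^{-7/2}\,2^{-\sqrt{2\log g}}\ \le\ \rho(1,g)\ \le\ C\,(\log g)^{1/2}\,2^{-\sqrt{2\log g}} .
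$$

*Proof.* For fixed $\beta<1$ and large $g$, the integer in Theorem 2 is $\lceil\log\frac1{1-\beta}\rceil$, and $\delta$ is a positive constant. This proves (a).

For $\beta=1$, we have $\delta=1$, and $5\le\gamma_n<50$ by (6). The identity $2\log g=n^2+n(2\log\gamma_n-1)$ gives $n\le\sqrt{2\log g}\le n+6$. Hence $\log(1/\theta_n)=n-1+\log\gamma_n=\sqrt{2\log g}+O(1)$, which proves (b). $\square$

| Offline proportion $\beta$ | $(0,\frac12]$ | $(\frac12,\frac34]$ | $(\frac34,\frac78]$ | $\cdots$ | $1$ |
|---|---|---|---|---|---|
| Optimal online proportion | $\Theta(g^{-1})$ | $\Theta(g^{-1/2})$ | $\Theta(g^{-1/3})$ | $\cdots$ | $2^{-\sqrt{2\log g}\pm O(\log\log g)}$ |

Table 1: The optimal Completed Task Proportion.

**Remark 2** The upper bound allows fractional assignments. It therefore persists when each user is replaced by many users with tiny rates, so a small-bid assumption does not help.

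**Remark 3** The instances above have $2^{O(1/\theta_n)}$ tasks, but the proportion already vanishes with $K=\lfloor\log_3g\rfloor$ tasks. Put the tasks in a hidden random order. In phase $\ell$, send $3^\ell$ users interested in the tasks at positions $\ell,\dots,K$. Then send $g+1-3^\ell$ private users to the task at position $\ell$. This instance is $1$-feasible. That task can lose only $(3^\ell-1)/2$ users, so it needs a majority of the shared users of its phase. It gets one with probability at most $1/(K-\ell+1)$. Thus at most $1+\ln K$ tasks are completed in expectation.

## Conclusion

We determined how the Completed Task Proportion under arbitrary arrivals depends on the quota size and on the proportion that is feasible offline. The rate is tight up to constants for every fixed $\beta<1$, and up to polylogarithmic factors for $\beta=1$. In the latter case, randomization improves on every deterministic algorithm by a factor $g^{1-o(1)}$. The results are asymptotic, and the constants of MSRA are not tuned for practice. The exact logarithmic factor, the optimal proportion for a given $K$, and the trade-off with the total number of purchases remain open.

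## Appendix: Proof of Theorem 1

Fix an offline assignment $O_1,\dots,O_K$ that secures a set $G$ of at least $\beta K$ tasks, and let $H=K-|G|$. By the hypothesis of the theorem,

$$
2^{n-1}H\le(1-\delta)K. \tag{7}
$$

We use three properties of the shares.

- **(S1)** For $\ell<n$, we have $s^\ell_{ti}/2\le s^{\ell+1}_{ti}\le s^\ell_{ti}$, with equality on the left if $s^\ell_{ti}<1$.
- **(S2)** The first $w_\ell$ entries of $L_t^\ell$ have $s^\ell_{ti}=1$.
- **(S3)** $\sum_is^\ell_{ti}\le n^2w_\ell=1/(2p_\ell)$.

The first two follow directly from (4). For the third, at most $n$ tasks have any given finite value of $\pi_{ti}$. The sum is therefore at most $nw_\ell(1+\ln(w_1/w_\ell))\le n^2w_\ell$.

For $1\le\ell\le n$, define the deterministic quantities

$$
d_i^\ell=\sum_{t\notin O_i}s^\ell_{ti}a^\ell_{ti},\qquad
f_i^\ell=\sum_{t\notin O_i}c^\ell_{ti},\qquad
\Lambda_i^\ell=\sum_{t\in O_i}\sum_{j\ne i}c^\ell_{tj}.
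$$

Here $d_i^\ell$ measures what task $i$ can gain outside $O_i$, and $\Lambda_i^\ell$ measures the competition for $O_i$. Since the sets $O_i$ are disjoint,

$$
\sum_i\Lambda_i^\ell\le\sum_jf_j^\ell. \tag{8}
$$

Call $i\in G$ *rich at level $\ell$* if $d_i^\ell\ge1$. By convention, every task of $G$ is rich at level $0$. Let $m_\ell$ be the number of rich tasks at level $\ell$.

Call $i\in G$ *good at level $\ell$* if all of the following hold:

1. it is rich at level $\ell-1$;
2. $\Lambda_i^\ell\le M^2$;
3. either expert $\ell$ never retires it, or $\ell=n$.

Let $\Gamma_\ell$ be the number of good tasks at level $\ell$. We show that there are many good tasks, and then that each is completed with constant probability when sampled.

### Counting Good Tasks

**Lemma 2.** *If $1\le\ell<n$ and $d_i^\ell<1$, then $d_i^{\ell+1}\le d_i^\ell/2$.*

*Proof.* Every term of $d_i^\ell$ is less than $1$, so it has $s^\ell_{ti}<1$ or $a^\ell_{ti}<1$. In the first case, the share is halved at the next level by (S1). In the second case, the truncated rate is divided by $b_{\ell+1}\ge5$. Neither factor ever increases. $\square$

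**Lemma 3.** $\sum_{\ell=1}^n2^{\ell-1}\Gamma_\ell\ge\delta K/2$.

*Proof.* Put $y_\ell=2^\ell(m_\ell+H)$ and $Y=\max_{0\le k<n}y_k$. Then $Y\ge y_0=K$. By Lemma 2, the sequence $m_\ell$ is nonincreasing, so $y_n\le2Y$.

Fix a level $\ell$ and a user $t\in O_i$. If $c^\ell_{ti}>0$, the list has at least two entries. One of the first two is different from $i$, and by (S2) it is charged $h_t^\ell\ge c^\ell_{ti}$. Summing over users shows that the final counter satisfies $z_i^\ell\le f_i^\ell+\Lambda_i^\ell$. Set

$$
\Phi_\ell=\frac1M\sum_{i\in G}\big(f_i^\ell+\Lambda_i^\ell\big).
$$

Then expert $\ell$ retires at most $\Phi_\ell$ tasks of $G$, and at most $\Phi_\ell/M$ tasks of $G$ have $\Lambda_i^\ell>M^2$.

We next bound $\Phi_\ell$. Each charge is at most $1$, and retired tasks are not charged. Hence $f_i^\ell\le\min\{M+1,d_i^\ell\}$ for every task.

A task of $G$ that is not rich at level $\ell$ has a first level $k\le\ell$ at which it is not rich. It is counted by $m_{k-1}$, and Lemma 2 gives $d_i^\ell<2^{k-\ell}$. Therefore

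$$
\sum_{i\in G}f_i^\ell\le(M+1)m_\ell+\sum_{k=1}^\ell2^{k-\ell}m_{k-1}.
$$

By (8), we also have $M\Phi_\ell\le2\sum_{i\in G}f_i^\ell+(M+1)H$. Combining these bounds and using $2^km_{k-1}\le2Y$ gives

$$
2^{\ell-1}\Phi_\ell\le\frac{M+1}M\big(y_\ell-2^{\ell-1}H\big)+\frac{2nY}M
\le y_\ell-2^{\ell-1}H+\frac{4nY}M. \tag{9}
$$

In particular, $2^{\ell-1}\Phi_\ell\le3Y$, because $M\ge4n$.

For $\ell<n$, we have $\Gamma_\ell\ge m_{\ell-1}-\Phi_\ell-\Phi_\ell/M$. By (9),

$$
2^{\ell-1}\Gamma_\ell\ge y_{\ell-1}-y_\ell-\frac{7nY}M.
$$

At level $n$, retirement is allowed, so $\Gamma_n\ge m_{n-1}-\Phi_n/M$. Thus

$$
2^{n-1}\Gamma_n\ge y_{n-1}-2^{n-1}H-\frac{3Y}M.
$$

Choose $k<n$ with $y_k=Y$, and add these inequalities for $\ell=k+1,\dots,n$. Using (7), $K\le Y$ and $M=14n^2/\delta$, we obtain

$$
\sum_{\ell=1}^n2^{\ell-1}\Gamma_\ell\ \ge\ Y-(1-\delta)Y-\frac{7n^2Y}M\ =\ \frac{\delta Y}2\ \ge\ \frac{\delta K}2.\qquad\square
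$$

### Completing Good Tasks

Throughout this part, we condition on the drawn level being $\ell$ and on $i\in\mathcal S$.

**Lemma 4.** *Let $U$ be a fixed set of users with $i\in L_t^\ell$ for all $t\in U$. Let $\alpha_t\in[0,1]$ be fixed weights with $\mu=\sum_{t\in U}s^\ell_{ti}\alpha_t\ge1/2$. With probability at least $1/48$, task $i$ wins users of $U$ with total weight at least $\mu/4$.*

*Proof.* Let $Z$ be the weight of the users of $U$ on which $i$ bids, and let $Z'\le Z$ be the weight that it wins. By (S3), the probability that some other task bids on a given user is at most $1/2$. This event is independent of the bids of $i$, so $\mathbb EZ'\ge\mu/2$.

The bids of $i$ are mutually independent, so $\mathbb EZ'^2\le\mathbb EZ^2\le\mu^2+\mu\le3\mu^2$. The Paley–Zygmund inequality now gives

$$
\Pr\big[Z'\ge\tfrac12\mathbb EZ'\big]\ge\frac{(\mathbb EZ')^2}{4\,\mathbb EZ'^2}\ge\frac1{48}.\qquad\square
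$$

**Lemma 5.** *Suppose that expert $\ell$ never retires $i$ and that $\Lambda_i^\ell\le M^2$. Let $A$ be the set of users in $O_i$ that $i$ does not win. Then $v_i(A)<X_{\ell-1}/8$ with probability at least $95/96$.*

*Proof.* Consider $t\in O_i$ with $v_{ti}>0$, so that $i\in L_t^\ell$. Put $e_t=\sum_{j\ne i}c^\ell_{tj}$. If $j$ precedes $i$ in the list, then both $a^\ell_{tj}$ and $h_t^\ell$ are at least $a^\ell_{ti}$. Hence

$$
e_t\ge a^\ell_{ti}\sum_{j\text{ precedes }i}s^\ell_{tj}. \tag{10}
$$

We claim that $a^\ell_{ti}\Pr[t\in A]\le e_t/w_\ell$. There are two cases.

- If $i$ is among the first $w_\ell$ entries, it bids surely and loses only when an earlier task bids. By (10) and a union bound, $a^\ell_{ti}\Pr[t\in A]\le p_\ell e_t\le e_t/w_\ell$.
- Otherwise, (S2) and (10) give $a^\ell_{ti}\le e_t/w_\ell$.

Summing the claim over $O_i$ gives

$$
\mathbb E\sum_{t\in A}a^\ell_{ti}\le\frac{\Lambda_i^\ell}{w_\ell}\le\frac1{768\,b_\ell}.
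$$

By Markov's inequality, the sum is less than $1/(8b_\ell)$ with probability at least $95/96$. On this event no term is truncated, so $v_i(A)<X_\ell/(8b_\ell)=X_{\ell-1}/8$. $\square$

**Lemma 6.** *If $i$ is good at level $\ell$, it is completed with conditional probability at least $1/96$.*

*Proof.* Suppose first that expert $\ell$ retires $i$, so that $\ell=n$. Apply Lemma 4 with $U=\{t:i\in L_t^n\}$ and $\alpha_t=a^n_{ti}$. Here $\mu\ge z_i^n\ge M\ge4$. With probability at least $1/48$, the task therefore wins users of total rate at least $X_n=g$.

Now suppose that $i$ is never retired, so that Lemma 5 applies. If $\ell=1$, then $v_i(A)<1$ with probability at least $95/96$, and (2) shows that the task is completed.

If $\ell\ge2$, apply Lemma 4 with $U=\{t\notin O_i:v_{ti}>0\}$ and $\alpha_t=a^{\ell-1}_{ti}$. By (S1) and richness, $\mu\ge d_i^{\ell-1}/2\ge1/2$. So with probability at least $1/48$, the task wins users outside $O_i$ of total rate at least $X_{\ell-1}/8$. This event and the event of Lemma 5 hold together with probability at least $1/48-1/96=1/96$. The gain then exceeds the loss, and the task receives at least $v_i(O_i)\ge g$. $\square$

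### Combining the Bounds

Since $p_\ell=2^{\ell-1}p_1$, Lemmas 3 and 6 show that the expected number of completed tasks is at least

$$
\frac1n\sum_{\ell=1}^n\frac{p_\ell\,\Gamma_\ell}{96}\ \ge\ \frac{p_1\delta K}{192\,n}\ =\ \frac{\delta K}{384\,n^3w_1}.
$$

By (1) and (3), $w_1\le769M^2/\theta_n=769\cdot196\,n^4/(\delta^2\theta_n)$. As $384\cdot769\cdot196<10^8$, the expected number of completed tasks is at least $10^{-8}\delta^3n^{-7}\theta_nK$. This proves Theorem 1. $\square$
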